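\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Continual Release of Graph Statistics Without Promises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Node-private algorithms that track a growing network are often private only under a promise about the input, such as a degree bound. For static data, a theorem of Borgs, Chayes, Smith and Zadik removes any promise from a purely private algorithm. We determine when this can be done online. Under approximate differential privacy, every hereditary promise can be removed from every continual release algorithm, at a polylogarithmic cost for constant $\eps$. Under pure differential privacy this is false: removing a hereditary promise can raise the error from $O(\log^2 n)$ to $\Omega(n^{1/3})$.

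As a consequence, every graph statistic can be released continually, with no assumption on the input, and with error governed by the quadratic variation of a single node's influence. A matching lower bound identifies exactly which additive statistics can be released with polylogarithmic error.
\end{abstract}

\section{Introduction}

Many sensitive networks are studied while they are still growing. A public health agency, for instance, may link patients whose viral sequences are similar, and report the number of clusters or triangles every month. Each patient is a node, so the reports together should hide the participation of any one node. This is the problem of continual release with node differential privacy.

Song, Little, Mehta, Vinterbo and Chaudhuri~\cite{song} introduced this problem. They proposed to perturb the \emph{difference sequence} of the statistic, and showed that for several statistics its sensitivity does not grow with time, provided that all degrees obey a public bound. Their work leaves two basic questions.

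The first is whether such a promise is needed. Later work removed the degree bound by methods built for that purpose~\cite{jsw,aden}. But degree is often the wrong thing to bound. A similarity network may have large dense clusters even though no patient has much effect on the number of clusters. We would like to design an algorithm under whatever promise suits the statistic, and then make it private on all inputs. For static data this is always possible~\cite{bcsz}. As Jain, Smith and Wagaman~\cite{jsw} point out, that construction does not apply online, because it has to see the entire input.

The second question is which statistics can be released at all. Low sensitivity of the difference sequence is sufficient, and it has been checked one statistic at a time. Is some condition of this kind necessary?

In this work we answer both questions. Call a promise \emph{hereditary} if it survives deleting a node and stopping the sequence early. Bounded degree, planarity and a bound on the number of triangles at each node are examples. We show that any online algorithm that is private under a hereditary promise extends to an online algorithm that is $(\eps,\delta)$-private on all inputs. It suffices to run the original algorithm with privacy parameter $\eps^{5/2}/\mathrm{polylog}$ (Theorem~\ref{thm:ext}).

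We also show that the static theorem does not carry over in full. The extension cannot in general have $\delta=0$, the exponent $5/2$ cannot be lowered below $3/2$, and heredity cannot be dropped (Section~\ref{sec:limits}).

We then apply the extension to the promise that the statistic itself is stable. This gives an algorithm for an arbitrary statistic that needs no public bound on degrees or sensitivity. Its error adapts to a quantity $V_2$, the quadratic variation over time of one node's influence (Theorem~\ref{thm:all}). For every statistic that adds over disjoint unions, $V_2$ is also a lower bound (Theorem~\ref{thm:add}). The general algorithms are not efficient, but for subgraph counts we give a polynomial-time version.

\subsection{Related Work}

Continual release and the binary tree mechanism are due to~\cite{dnpr,css}. Fichtenberger, Henzinger and Ost~\cite{fho} combined the tree with the difference sequences of~\cite{song}.

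The closest work is~\cite{jsw}, which removes degree promises. It combines a greedy projection with an online form of Propose-Test-Release~\cite{dl}, and we use the same form of test. Aden-Ali et al.~\cite{aden} give a randomized projection for degree bounds and note that it adapts to streams. For degree bounds these methods are faster than ours and lose less privacy. Both rely on the structure of that promise, and~\cite{aden} leaves its hypergraph version open.

For static data, error that adapts to the subsets of the input was obtained for graph statistics in~\cite{cz,krst}, and for arbitrary functions in~\cite{cd,kl,lrss}. We borrow from Kohli and Laskowski~\cite{kl} the idea of working on a large well-behaved subset of the input. The new difficulty is that this subset must be replaced after outputs based on it have been published. In continual release, instance-dependent error is known for user-level tabular data~\cite{dly} and for joins under tuple-level privacy~\cite{joins}. Gaussian noise for streams in which a person's contribution changes repeatedly is analyzed in~\cite{jkrss,ajs}.

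Lower bounds for particular statistics have been proved by embedding many queries in a stream~\cite{jrss,rs,ahss}. Theorem~\ref{thm:add} does this for all additive statistics at once, using the Hadamard attack~\cite{dy} and packing~\cite{ht}. Cohen et al.~\cite{clnss} separated online from offline release for counting. Our separation concerns extension, and its last step is a correlation attack in the style of~\cite{dssuv}.

\section{Preliminaries}

\subsection{Graphs and Graph Sequences}

Fix a horizon $T$ and a public set $[n]$ of node identifiers. A \emph{graph sequence} $G$ is a directed or undirected graph on a subset of $[n]$ whose nodes and edges carry time stamps in $[T]$. No edge is earlier than its endpoints. We write $G_t$ for the part with stamps at most $t$, which is again a graph sequence, and $G-S$ for the result of deleting the nodes in $S$.

In a \emph{node-arrival} sequence, the model of~\cite{song}, each edge arrives with its later endpoint. Our algorithms work for all sequences, and our lower bounds use only node-arrival sequences.

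\subsection{Differential Privacy}

For probability laws $P,Q$, write $P\approx_{\eps,\delta}Q$ if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for all events $E$. The sequences $G$ and $G-v$ are \emph{neighbors}.

An algorithm $M$ produces outputs $y_1,\dots,y_T$ in a standard Borel space, and $M_t(G)$ denotes the law of the first $t$ of them. It is \emph{online} if $M_t(G)$ depends only on $G_t$. As in~\cite{song,jsw}, the input is fixed in advance.

\begin{definition}
$M$ is \emph{$(\eps,\delta)$-private on} a set $\cH$ of sequences if $M(G)\approx_{\eps,\delta}M(G')$ for all neighbors $G,G'\in\cH$. It is \emph{$(\eps,\delta)$-private} if this holds on the set of all sequences.
\end{definition}

Besides basic composition and the Laplace and Gaussian mechanisms, we use three standard facts~\cite{dr}.

\paragraph{Group privacy} A chain of $g$ relations $\approx_{\eps,\delta}$ implies $\approx_{g\eps,\,ge^{g\eps}\delta}$.

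\paragraph{Advanced composition} Suppose two processes each output at most $m$ blocks, and given any past the laws of the next block are $\approx_{c,0}$. Then for every $\gamma\in(0,1)$ the processes are $\approx_{\eta,\gamma}$, where $\eta=c\sqrt{2m\ln(1/\gamma)}+mc(e^c-1)$.

\paragraph{Sparse vector} Let $q_1,q_2,\dots$ have sensitivity $1$, and draw $\rho\sim\Lap(4/\eps)$ and $\nu_t\sim\Lap(8/\eps)$ independently. For fixed $\theta$, the first $t$ with $q_t+\nu_t\ge\theta+\rho$ is $(\eps/2,0)$-private.

\subsection{Hereditary Promises}

\begin{definition}
A \emph{promise} is a nonempty set $\cH$ of sequences. It is \emph{hereditary} if $G\in\cH$ implies $G-v\in\cH$ and $G_t\in\cH$ for all $v$ and $t$.
\end{definition}

Let $d(G)=\min\{|S|:G-S\in\cH\}$. For hereditary $\cH$, the value $d(G_t)$ is nondecreasing in $t$, and
\begin{equation}\label{eq:d}
d(G-v)\le d(G)\le d(G-v)+1 .
\end{equation}

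\subsection{Graph Functions}

A \emph{statistic} is any real function $f$ of a time-stamped graph. Its difference sequence is $\Delta_t=f(G_t)-f(G_{t-1})$. An algorithm has \emph{error $\alpha$ on $\cH$} if for each $G\in\cH$, with probability at least $0.9$, we have $|y_t-f(G_t)|\le\alpha$ for all $t$.

\begin{definition}
The \emph{influence} of $v$ is $I_{G,v}(t)=f(G_t)-f(G_t-v)$. For $p\in\{1,2\}$,
\[
V_p(G)=\max_{S,\,v}\ \max_{0\le t_0<\dots<t_r\le T}\Big(\sum_{j=1}^r\big|I_{G-S,v}(t_j)-I_{G-S,v}(t_{j-1})\big|^p\Big)^{1/p}.
\]
\end{definition}

The maximum of $V_1$ over a hereditary promise is exactly the global sensitivity of the difference sequence studied in~\cite{song}. We always have $V_2\le V_1$.

\subsection{Other Notations}

Throughout, $0<\eps\le1$. In upper bounds, $0<\delta\le1/2$ and $L=\ln(2nT/(\eps\delta))$. The notation $\tO(x)$ hides a factor polynomial in $L$ and $\ln(2+x)$. We write $\TV$ for total variation distance and $x_+$ for $\max\{x,0\}$.

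\section{Main Algorithm}\label{sec:main}

We are given a hereditary promise $\cH$ and an online algorithm $M$ that is defined and private on $\cH$. We want an online algorithm that is private everywhere and behaves like $M$ on $\cH$.

\paragraph{Baseline Approaches} Stopping at the first violation of the promise is not private, since one node may cause the violation. By~\eqref{eq:d} we can stop privately once $d(G_t)$ reaches about $k\approx\eps^{-1}\log(T/\delta)$. Until then, however, we must answer on inputs outside $\cH$. We could delete a smallest set of nodes that restores the promise and run $M$ on the rest. But this set can change at every step, and restarting $M$ each time costs a factor polynomial in $T$.

\paragraph{Our Approach} Call a set $S$ of at most $k$ identifiers a \emph{repair} at time $t$ if $G_t-S\in\cH$. By heredity, a set that stops being a repair never becomes one again. We order all candidate sets at random and always use the first surviving one. The repair then changes only $O(k\log n+\log(1/\delta))$ times.

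When the repair changes, we continue $M$ on the newly repaired input, \emph{conditioned on the outputs already published}. Neighboring inputs may use quite different repairs, changed at different times, so we do not compare them directly. We show that each run is close to an undisturbed run of $M$ on one sequence in $\cH$, chosen in hindsight and common to both.

Algorithm~\ref{alg} and its analysis use the parameters
\[
k=\Big\lceil\frac{32}{\eps}\ln\frac{20T}{\delta}\Big\rceil,\quad
m=\Big\lceil\log_2\frac{10(n+1)^k}{\delta}\Big\rceil,\quad
\gamma=\frac{\delta}{200m},\quad
\eps_0=\frac{\eps}{100k\sqrt{m\ln(1/\gamma)}},\quad
\delta_0=\frac{\gamma}{6k}.
\]
Since $k=O(L/\eps)$ and $m=O(L^2/\eps)$, we have $\eps_0=\Omega((\eps/L)^{5/2})$ and $\delta_0=\Omega(\delta\eps^2/L^3)$.

\begin{algorithm}[h]
\caption{\textsc{Extend}(promise $\cH$, algorithm $M$, parameters $\eps,\delta$)}\label{alg}
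\begin{algorithmic}
\State Order the subsets of $[n]$ of size at most $k$, with $\emptyset$ first and the rest uniformly at random.
\State Draw $\rho\sim\Lap(4/\eps)$.
\For{$t=1,\dots,T$}
\State Receive $G_t$ and draw $\nu_t\sim\Lap(8/\eps)$.
\If{$\min\{d(G_t),k+1\}+\nu_t\ge k/2+\rho$, or no repair exists}
\State Output $\bot$ now and at all later steps.
\Else
\State Let $S_t$ be the first set in the order with $G_t-S_t\in\cH$.
\State Output $y_t$, drawn from $M_t(G_t-S_t)$ conditioned on $y_1,\dots,y_{t-1}$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A version of each conditional law is fixed in advance. Its values on pasts of probability zero are arbitrary.

\begin{theorem}\label{thm:ext}
Let $\cH$ be any hereditary promise, and let $M$ be any online algorithm that is $(\eps_0,\delta_0)$-private on $\cH$. Then \textsc{Extend} is online and $(\eps,\delta)$-private on all sequences. For every $G\in\cH$, its output is within total variation distance $\delta/10$ of $M(G)$.
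\end{theorem}

Each step makes at most $(n+1)^k$ membership queries to $\cH$ and draws one conditional sample. The proof uses only that deleting a node commutes with truncating in time. It therefore also covers hypergraphs, and streams of records that each belong to several people.

\section{Functions of Low Variation}\label{sec:var}

We now apply Theorem~\ref{thm:ext} to the release of statistics. Table~\ref{tab} compares the results with bounds based on degree.

\begin{table}[h]
\centering
\caption{Error for constant $\eps$, up to logarithmic factors and additive logarithmic terms.}\label{tab}
\begin{tabular}{l||c|c}
\hline
 & Degree at most $D$~\cite{jsw} & This work\\ \hline
triangles & $D^2$ & most triangles at one node\\ \hline
connected components (node arrivals) & $D$ & size of the largest induced star\\ \hline
arbitrary statistic & -- & $V_2(G_t)$\\ \hline
\end{tabular}
\end{table}

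\subsection{Arbitrary Statistics}

The promise $V_2(G)\le\lambda$ is hereditary, and under it the tree mechanism with Gaussian noise is private. We extend this mechanism for $\lambda=1,2,4,\dots$, and at each step report the first copy that has not stopped.

\begin{theorem}\label{thm:all}
For every statistic $f$ there is an online $(\eps,\delta)$-private algorithm such that for every sequence $G$, with probability at least $1-\delta$,
\[
|y_t-f(G_t)|=\tO\big((1+V_2(G_t))/\eps^{5/2}\big)\qquad\text{for all }t.
\]
\end{theorem}

The algorithm needs only to evaluate $f$, though possibly on exponentially many subgraphs. The next lemma bounds the variation in two cases.

\begin{lemma}\label{lem:ex}
(a) If $f$ counts the copies of a fixed subgraph, then $V_1(G)$ is the largest number of copies that contain one node.

(b) If $f$ counts connected components and $G$ is an undirected node-arrival sequence, then $V_1(G)\le2s+1$, where $s$ is the largest number of leaves of an induced star.
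\end{lemma}

For example, a node of degree $D$ in a planar graph lies in at most $3D$ triangles. A unit disk graph has $s\le5$, so its components are tracked with polylogarithmic error however large its degrees are.

\subsection{Subgraph Counts}

For subgraph counts, a linear program can replace $d$, and a greedy rule can replace the search over repairs.

\begin{theorem}\label{thm:sub}
Let $f$ count the copies of a fixed subgraph. There is a polynomial-time online $(\eps,\delta)$-private algorithm such that for every $G$, with probability at least $1-\delta$, we have $|y_t-f(G_t)|=\tO((1+V_1(G_t))/\eps^2)$ for all $t$.
\end{theorem}

\subsection{Optimality for Additive Statistics}

A statistic is \emph{additive} if it depends only on the isomorphism type of the graph, without its time stamps, and adds over disjoint unions. Examples are the numbers of components, of high-degree nodes and of copies of a connected subgraph, as well as the matching and independence numbers.

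Let $\cC$ be a class of graphs closed under isomorphism, node deletion and disjoint union, such as forests or graphs of degree at most $D$. Let $\cC(n,T)$ be the set of node-arrival sequences with parameters $n,T$ whose graph lies in $\cC$. Let $V_p(\cC,n,T)$ be the maximum of $V_p$ on this set.

\begin{theorem}\label{thm:add}
Let $f$ be additive. The following hold even for algorithms that are not online.

(a) If $\delta\le\eps/30$, and an algorithm is $(\eps,\delta)$-private with error $\alpha$ on $\cC(\lceil nT/\eps\rceil,3T)$, then
\[
\alpha=\Omega\Big(\frac{V_2(\cC,n,T)}{\eps\sqrt{1+\ln T}}\Big).
\]

(b) If an algorithm is $(\eps,0)$-private with error $\alpha$ on $\cC(\lceil nT2^T/\eps\rceil,3T)$, then
\[
\alpha=\Omega\Big(\frac{V_1(\cC,n,T)}{\eps(1+\ln T)}\Big).
\]
\end{theorem}

Part (b) is a converse to the approach of~\cite{song,fho} in its original setting, where privacy is pure, a promise is given and the number of nodes is unrestricted. There the sensitivity of the difference sequence is the right quantity for every additive statistic. Part (a) and Theorem~\ref{thm:all} immediately give a characterization.

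\begin{corollary}
Let $f$ be additive, $\eps=1$ and $\delta=1/(30nT)$. The following are equivalent.
\begin{enumerate}
\item $V_2(\cC,n,T)$ is bounded by a polynomial in $\log(nT)$.
\item Error polylogarithmic in $nT$ on $\cC(n,T)$ is achievable offline, with privacy only on $\cC(n,T)$.
\item It is achievable online, with privacy on all sequences, by an algorithm that does not depend on $\cC$.
\end{enumerate}
\end{corollary}

For instance, grow a path from an endpoint $v$, one node per step. The influence of $v$ on the matching number alternates between $0$ and $1$, so $V_2\ge\sqrt{T-1}$. This accounts for the polynomial error known to be necessary for matchings~\cite{ahss}.

\section{Limits of Online Extension}\label{sec:limits}

The static theorem~\cite{bcsz} states the following. If $M(G)\approx_{\eps\cdot\mathrm{dist}(G,G'),\,0}M(G')$ for all $G,G'$ in a set $\cH$, then some $(2\eps,0)$-private algorithm agrees with $M$ on $\cH$. Here $\mathrm{dist}$ is the length of a shortest chain of neighbors. Theorem~\ref{thm:ext} is weaker in three ways: it needs $\delta>0$, it loses a power of $\eps$, and it assumes heredity. All three are unavoidable.

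\begin{theorem}\label{thm:lb}
For every integer $w\ge(2/\eps)\ln(40/\eps)$ there are $n=O(w^3/\eps^2)$, $T=O(w^2/\eps^2)$, a hereditary promise $\cH$ and a statistic $f$ with the following properties.

(a) $V_1(G)\le3/2$ for all $G\in\cH$.

(b) If $\delta\le e^{-4w\eps}$, every online $(\eps,\delta)$-private algorithm has error greater than $w/(32\sqrt\eps)$ on $\cH$.
\end{theorem}

By (a), the Laplace tree mechanism is online, is $(\eps,0)$-private on $\cH$, and has error $O(\log^2T/\eps)$. By the static theorem, an offline algorithm achieves the same error on $\cH$ with pure privacy everywhere. Yet for $\eps=1$, part (b) says that an algorithm that is both online and purely private everywhere has error $\Omega(n^{1/3})$.

Now take the smallest allowed $w$ and $\delta=e^{-4w\eps}$. Then $n$, $T$ and $1/\delta$ are polynomial in $1/\eps$, and the error is $\Omega(\eps^{-3/2})$. Hence the exponent $5/2$ in Theorems~\ref{thm:ext} and~\ref{thm:all} cannot be replaced by any constant below $3/2$.

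The last statement exploits the fact that arriving nodes carry information about earlier ones.

\begin{lemma}\label{lem:her}
There is a promise $\cH$, closed under truncation, with the following property. For each $\eps'\in(0,1]$ there is an online $M$ with $M(G)\approx_{\eps'\cdot\mathrm{dist}(G,G'),\,0}M(G')$ on $\cH$, such that no online $(1,0.1)$-private algorithm is within total variation distance $0.1$ of $M$ on $\cH$ unless $\eps'=O(T^{-1/2})$.
\end{lemma}

\section{Conclusion}

Under approximate privacy, a continual release algorithm may be designed under any hereditary promise, and the promise can be removed afterwards. Under pure privacy this can fail by a polynomial factor. For additive statistics, the quadratic variation of a node's influence decides whether polylogarithmic error is possible. We have not determined the best exponent of $1/\eps$, which lies between $3/2$ and $5/2$, or which promises can be removed in polynomial time.

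\appendices
\section{Proofs of Section~\ref{sec:main}}

We first isolate the stopping test, following~\cite{jsw}. Call the test noise \emph{small} if $|\rho|<k/4$ and $|\nu_t|<k/4$ for all $t$. This fails with probability at most $(T+1)e^{-k\eps/32}\le\delta/10$.

\begin{lemma}\label{lem:test}
Let $q$ be an integer-valued function with $q(G-v)\le q(G)\le q(G-v)+1$ and $q(\emptyset)=0$. Let $\tau$ be the first $t$ with $q(G_t)+\nu_t\ge k/2+\rho$, or $T+1$ if there is none. Let $R$ be an online algorithm, independent of the test noise, such that $R_s(G)\approx_{\eps/2,\delta/2}R_s(G-v)$ whenever $q(G_s)\le k$. Then the algorithm $A$ that follows $R$ before time $\tau$ and outputs $\bot$ from then on is $(\eps,\delta)$-private.

If the noise is small, the test never fires at a time with $q(G_t)=0$, and always fires at a time with $q(G_t)\ge k$.
\end{lemma}

\begin{proof}
The last claim is immediate. Fix $G$ and $v$, and let $X,X'$ be $G,G-v$ in either order. Call $s\in\{0,\dots,T\}$ good if $q(G_s)\le k$. If $s$ is not good, then $q(X_s)\ge k$, so $\tau\le s$ on input $X$ when the noise is small. Thus $\tau-1$ is good except with probability $\delta/10$.

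For an event $E$, let $E_s$ consist of the prefixes of length $s$ that lie in $E$ after padding with $\bot$. Since $\tau$ is $(\eps/2,0)$-private,
\begin{align*}
\PP[A(X)\in E]&\le\frac\delta{10}+\sum_{s\text{ good}}\PP_X[\tau=s+1]\Big(e^{\eps/2}R_s(X')(E_s)+\frac\delta2\Big)\\
&\le e^\eps\,\PP[A(X')\in E]+\delta.\qedhere
\end{align*}
\end{proof}

The next lemma controls a process that is spliced together from conditional laws. Write $Q_{\le t}$ for the marginal of $Q$ on the first $t$ outputs.

\begin{lemma}\label{lem:splice}
Let $0=t_0<\dots<t_r=s$ with $r\le m$. Let $Q$ be a law on $s$ outputs, and let $P_j$ be a law on $t_j$ outputs with $P_j\approx_{a,b}Q_{\le t_j}$. Let $R$ draw each block $(t_{j-1},t_j]$ from $P_j$ conditioned on the past. Put
\[
\eta=2a\sqrt{2m\ln(1/\gamma)}+2am(e^{2a}-1).
\]
If $a,\eta\le1/4$, then $R\approx_{\eta,\,10m(b+\gamma)}Q$.
\end{lemma}

\begin{proof}
Let $p$ and $q$ be densities of $P_j$ and $Q_{\le t_j}$. Clip $p$ to $[e^{-a}q,e^aq]$. This removes mass at most $b$ and adds mass at most $b$. Then restore total mass $1$ by mixing with $e^{-a}q$ or $e^aq$, which changes the density by at most $b$ in $L_1$. We obtain a law $P'_j\approx_{a,0}Q_{\le t_j}$ with $\TV(P_j,P'_j)\le2b$.

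Define $R'$ like $R$, but from the laws $P'_j$. A conditional density is a ratio of a joint density and a marginal one. Hence the conditional laws of block $j$ under $P'_j$ and $Q$ are $\approx_{2a,0}$. Advanced composition gives $R'\approx_{\eta,\gamma}Q$.

Let $e_j\in[0,1]$, a function of the past, be the total variation distance between the conditional laws of block $j$ under $P_j$ and $P'_j$. Consider the law that draws the past from $P'_j$ and the block from $P_j$. It is within $2b$ of $P_j$, and so within $4b$ of $P'_j$. The latter distance equals $\E_{P'_j}e_j$. Therefore
\[
\E_{R'}e_j\le e^\eta\,\E_Qe_j+\gamma\le e^{\eta+a}\cdot4b+\gamma\le7b+\gamma .
\]
Coupling block by block gives $\TV(R,R')\le m(7b+\gamma)$. The lemma follows since $\gamma+e^\eta m(7b+\gamma)\le10m(b+\gamma)$.
\end{proof}

From now on, let $R$ be Algorithm~\ref{alg} without the noisy test. It outputs $\bot$ only when no repair exists.

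\begin{lemma}\label{lem:track}
Suppose $d(G_s)\le k$, and let $S$ satisfy $|S|\le k+1$ and $G_s-S\in\cH$. Then $R_s(G)\approx_{\eps/4,\,\delta/5}M_s(G_s-S)$.
\end{lemma}

\begin{proof}
The family of repairs shrinks with $t$ and is nonempty up to time $s$. So $S_t$ is constant on consecutive blocks of $[s]$ and never returns to an earlier value. We first count the blocks, by the classical argument on records in a random order.

List the $N$ nonempty candidate sets in decreasing order of the last time at which they are repairs, breaking ties in a fixed way. At any time, the nonempty repairs form an initial segment of this list. Hence every nonempty $S_t$ is a \emph{record}: in the random order it precedes all sets listed before it. The $i$-th set is a record with probability $1/i$, independently over $i$. So the number $X$ of records satisfies
\[
\E\,2^X=\prod_{i=1}^N(1+1/i)=N+1\le(n+1)^k .
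\]
By Markov's inequality, $\PP[X\ge m]\le\delta/10$. Outside this event there are at most $m$ blocks.

Fix an order with at most $m$ blocks. Let block $j$ end at $t_j$ and use the repair $S^j$. Put $P_j=M_{t_j}(G_{t_j}-S^j)$ and $Q=M_s(G_s-S)$. Since $M$ is online, $R$ draws block $j$ from $P_j$ conditioned on the past, and $Q_{\le t_j}=M_{t_j}(G_{t_j}-S)$.

The sequences $G_{t_j}-S^j$ and $G_{t_j}-S$ are joined through $G_{t_j}-(S^j\cup S)$ by at most $2k+1\le3k$ neighbor steps. By heredity, all these steps stay in $\cH$. Group privacy gives $P_j\approx_{a,b}Q_{\le t_j}$ with
\[
a=3k\eps_0=\frac{0.03\,\eps}{\sqrt{m\ln(1/\gamma)}},\qquad b=3ke^a\delta_0\le\gamma .
\]
In Lemma~\ref{lem:splice} we get $\eta\le0.09\eps+8a^2m\le\eps/4$ and $10m(b+\gamma)\le\delta/10$. Averaging over the order adds at most $\delta/10$ in each direction.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:ext})]
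We apply Lemma~\ref{lem:test} with $q=\min\{d,k+1\}$. Suppose $d(G_s)\le k$. Choose a repair $S^*$ of $G_s$ and put $S=S^*\cup\{v\}$. Lemma~\ref{lem:track} applies to both $G$ and $G-v$ with this $S$, and compares both with the same law $M_s(G_s-S)$. Since $(1+e^{1/4})\delta/5\le\delta/2$, we get $R_s(G)\approx_{\eps/2,\delta/2}R_s(G-v)$. Privacy follows.

If $G\in\cH$, then $S_t=\emptyset$ for all $t$, so $R(G)=M(G)$. The test does not fire when the noise is small.
\end{proof}

\section{Proofs of Section~\ref{sec:var}}

The tree mechanism adds independent noise to $f(G_b)-f(G_a)$ for every dyadic interval $(a,b]\subseteq(0,T]$. These intervals form $\ell=\lfloor\log_2T\rfloor+1$ levels, and the intervals of one level are disjoint. At time $t$ it outputs $f(\emptyset)$ plus the at most $\ell$ noisy values whose intervals partition $(0,t]$.

\begin{proof}[Proof (of Theorem~\ref{thm:all})]
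Let $\cH_j=\{G:V_2(G)\le2^j\}$. Deleting a node cannot increase $V_2$. Neither can truncation, which only freezes each influence. So $\cH_j$ is hereditary. There are finitely many sequences, so some $\cH_J$ contains all of them.

For $0\le j\le J$, put $\eps^{(j)}=\eps/(2(j+1)^2)$ and $\delta^{(j)}=\delta/(2(j+1)^2)$. Let $k^{(j)},\eps_0^{(j)},\delta_0^{(j)}$ be the corresponding parameters of Section~\ref{sec:main}. On $\cH_j$, each level of the tree has $L_2$ sensitivity at most $2^j$, by the definition of $V_2$. So the tree mechanism $M^{(j)}$ with Gaussian noise of standard deviation
\[
\sigma_j=2^j\sqrt{2\ell\ln(2/\delta_0^{(j)})}\Big/\eps_0^{(j)}
\]
is $(\eps_0^{(j)},\delta_0^{(j)})$-private on $\cH_j$. Except with probability $\delta^{(j)}/10$, all its errors are at most
\[
\alpha_j=\sigma_j\sqrt{2\ell\ln(20T/\delta^{(j)})}=\tO(2^j/\eps^{5/2}).
\]

Run \textsc{Extend}$(\cH_j,M^{(j)},\eps^{(j)},\delta^{(j)})$ independently for all $j$. At each step, report the output of the least $j$ that has not stopped, or $0$ if all have. This is $(\eps,\delta)$-private by basic composition.

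Fix $G$ and $j$. Let $s$ be the last time at which copy $j$ has a repair, and let $S$ be such a repair. If its noise is small, this copy outputs only $\bot$ after time $s$. By Lemma~\ref{lem:track}, its numerical outputs at times $t\le s$ are all within $\alpha_j$ of $f(G_t-S)$, except with probability $(e^{1/4}/10+1/5)\delta^{(j)}$. The two failure probabilities sum to less than $\delta^{(j)}$, so with probability $1-\delta$ no copy fails.

Deleting the nodes of $S$ one at a time shows $|f(G_t)-f(G_t-S)|\le k^{(j)}V_2(G_t)$. Hence copy $j$ errs by at most $\alpha_j+k^{(j)}V_2(G_t)$ for as long as it runs. It is still running at time $t$ if $G_t\in\cH_j$. So the reported index satisfies $2^j\le2\max\{1,V_2(G_t)\}$, and the bound follows.
\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:ex})]
(a) The influence of $v$ is the number of copies containing $v$. It starts at $0$ and is nondecreasing in time, and deleting other nodes cannot increase it.

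(b) Deleting nodes does not increase $s$, so it suffices to bound the variation of $I_{G,v}$. Refining time cannot decrease this variation, so let nodes arrive one at a time. Let $c(t)$ count the components of $G_t-v$ that contain a node adjacent to $v$ in $G$.

The value $c$ rises, by one, only when a neighbor of $v$ arrives that is adjacent to no earlier neighbor of $v$. These neighbors form an independent set, so there are at most $s$ of them. As $c(0)=0$ and $c\ge0$, the total variation of $c$ is at most $2s$. The influence is $0$ before $v$ arrives and $1-c(t)$ afterwards, so its total variation is at most $2s+1$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:sub})]
Let the subgraph have $h$ nodes, and first fix an integer $\lambda\ge1$. Let $q(G)$ be the optimum, rounded up, of the linear program
\[
\min_{z\ge0}\sum_u z_u\quad\text{subject to}\quad\sum_{\text{copies }C\ni u}\Big(1-\sum_{x\in C}z_x\Big)_+\le\lambda\quad\text{for all }u .
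\]
Removing copies weakens the constraints, and setting $z_v=1$ cancels all copies containing $v$. So $q$ meets the conditions of Lemma~\ref{lem:test}. Also $q(G)=0$ if $V_1(G)\le\lambda$.

Process the copies in order of arrival, breaking ties in a fixed way. Call a node \emph{full} once it lies in $4\lambda$ accepted copies, and accept a copy if none of its nodes is full. Let $R$ be the tree mechanism for the number of accepted copies, with Laplace noise of scale $96h^2k\lambda\ell/\eps$.

Suppose $q(G_s)\le k$, with optimal solution $z$. Put $S=\{u:z_u\ge1/(2h)\}\cup\{v\}$, so that $|S|\le3hk$. A copy avoiding $S$ contributes at least $1/2$ to the constraint of each of its nodes. So each node lies in at most $2\lambda$ such copies.

Consider the greedy rule up to time $s$, on either $G$ or $G-v$. At most $4\lambda|S|$ accepted copies meet $S$. A full node outside $S$ lies in at least $2\lambda$ of them, so there are at most $2h|S|$ such nodes. Therefore at most $4h\lambda|S|$ copies avoiding $S$ are rejected.

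For both inputs, the difference sequence of the accepted count is thus within $8h\lambda|S|\le24h^2k\lambda$ in $L_1$ of the difference sequence of $f$ on $G_s-S$. Hence $R_s(G)\approx_{\eps/2,0}R_s(G-v)$, and Lemma~\ref{lem:test} gives privacy.

If the test noise is small and the test has not fired by time $t$, then $q(G_t)\le k$. The same count shows that at most $|S|(V_1(G_t)+4h\lambda)$ copies have been rejected. Except with probability $\delta/2$, the tree noise is $\tO(\lambda/\eps^2)$ at all times. Now combine the copies for $\lambda=2^j$, $0\le j\le O(h\log(n+1))$, exactly as in the proof of Theorem~\ref{thm:all}.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:add})]
Let $p=2$ for (a) and $p=1$ for (b), and assume $V=V_p(\cC,n,T)>0$. Choose $G\in\cC(n,T)$, a node $v$ and times at which $I_{G,v}$ attains $V$. Sort the increments by absolute value. Since $\sum_{i\le T}1/i\le1+\ln T$, there are $s\ge1$ and $c>0$ with
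\[
sc^p\ge V^p/(1+\ln T)
\]
and $s$ disjoint intervals $(a_j,b_j]$ whose increments $c_j=I_{G,v}(b_j)-I_{G,v}(a_j)$ satisfy $|c_j|\ge c$. Number these intervals in time order.

Our inputs are disjoint unions of groups. Group $i$ has a public sign vector $(Q_{ji})_{j\le s}$ and a private bit $z_i$. It consists of $g$ copies of $G$ if $z_i=1$, and of $G-v$ otherwise. At step $3j-2$, all copies are advanced to their own time $a_j$. The groups with $Q_{ji}=1$ are advanced to $b_j$ at step $3j-1$, and the others at step $3j$. Nothing arrives after step $3s$. By additivity,
\[
\Delta_{3j-1}-\Delta_{3j}=g\,c_j\,(Qz)_j+(\text{a term independent of }z).
\]
An output with error $\alpha$ therefore determines every $(Qz)_j$ to within $\beta=4\alpha/(gc)$.

(a) Round $s$ down to a power of two, which loses a factor of at most $2$. Let $Q$ be an $s\times s$ Hadamard matrix and let $g=\lfloor1/\eps\rfloor$. Applying $Q^{-1}=Q^{\top}/s$ recovers $z$ to within $\beta$ in $L_2$, so rounding errs on at most $4\beta^2$ bits. If $\beta^2\le s/100$, then for uniform $z$ the expected fraction of correct bits is at least $0.9\cdot0.96>0.86$.

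On the other hand, flipping a bit changes at most $g$ nodes, so the two output laws are $\approx_{1,\,0.1}$. No bit can then be guessed with probability above $(e+0.1)/(e+1)<0.76$. Hence $\alpha>gc\sqrt s/40$, as required.

(b) If $s=1$, the preceding argument gives $\alpha=\Omega(c/\eps)$. Otherwise, let $Q$ have all $2^s$ sign vectors as columns, and let $g=\lfloor s/(2\eps)\rfloor\ge s/(4\eps)$. Suppose $\beta<1$. When $z$ is a unit vector, the output then identifies $z$ with probability $0.9$. By group privacy, each of these $2^s$ disjoint events has probability at least $0.9e^{-s/2}$ when $z=0$. This is impossible, since $0.9\,(2e^{-1/2})^s>1$. Hence $\alpha\ge gc/4\ge sc/(16\eps)$.
\end{proof}

\section{Proofs of Section~\ref{sec:limits}}

The idea behind Theorem~\ref{thm:lb} is as follows. A set of $w$ absent nodes encodes a string of $256w$ signs. The statistic announces each sign just before the input reveals it. If the absent nodes are put back, the promise fails and an online algorithm can only guess the signs. The main work is to make the announcement of size $\Omega(w)$ while keeping the sensitivity constant on \emph{all} subsequences, including those that encode several strings.

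\subsection{A Stable Decoder}

Put $p=256w$, $K=\lceil1/\eps\rceil$, $r=pKw$, $J=16r/w$ and $N=2^{1036}Jw$. We need sets $S_b\subseteq[N]$ of size $w$, for $b\in\{\pm1\}^p$, whose unions $S_B=\bigcup_{b\in B}S_b$ satisfy
\begin{equation}\label{eq:exp}
|S_B|\ge\tfrac34w|B|\qquad\text{whenever }|B|\le J .
\end{equation}
To find them, split $[N]$ into $w$ equal parts, and let each $S_b$ take one uniform element from each part. Fix $B$ with $|B|=j\le J$ and expose its $wj$ elements in turn. Each repeats an earlier one with conditional probability at most $2^{-1036}$. So~\eqref{eq:exp} fails for $B$ with probability at most $2^{wj}2^{-259wj}$. There are at most $2^{256wj}$ such $B$, and $\sum_{j\ge1}4^{-wj}<1$. Hence the sets exist.

For $A\subseteq\{\pm1\}^p$ and $U\subseteq[N]$ with $|U|\le2r$, define
\[
\val(B,U)=\tfrac w2|B|-|S_B\setminus U|,\qquad
\Phi(A,U)=\max\{\val(B,U):B\subseteq A,\ |B|\le J\}.
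\]
Clearly $\Phi\ge0$, and $\Phi$ is nondecreasing in $A$.

\begin{lemma}\label{lem:phi}
The following hold whenever $\Phi$ is defined.
\begin{enumerate}
\item $\Phi(A,U\cup\{u\})-\Phi(A,U)$ lies in $[0,1]$ and is nondecreasing in $A$.
\item If $A\subseteq A'$, $b\in A'\setminus A$ and $S_b\subseteq U$, then $\Phi(A',U)\ge\Phi(A,U)+w/2$.
\item If $b\notin A$, then $\Phi(A,S_b)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:exp}, $\val(B,U)\le|U|-w|B|/4$. So every maximizer has $|B|\le8r/w=J/2$.

1) The range is clear. Let $U'=U\cup\{u\}$ and $A\subseteq A'$. Let $B$ be a maximizer for $(A,U')$, and $B'$ one for $(A',U)$. Then $|B\cup B'|\le J$, and
\[
|S_{B\cap B'}\setminus U|+|S_{B\cup B'}\setminus U'|\le|S_B\setminus U'|+|S_{B'}\setminus U| .
\]
Indeed, an element outside $U'$ is counted no more often on the left, because $S_{B\cap B'}\subseteq S_B\cap S_{B'}$. An element of $U'\setminus U$ is counted on the left only if it lies in $S_{B\cap B'}\subseteq S_{B'}$. Since $|B\cap B'|+|B\cup B'|=|B|+|B'|$, we obtain
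\[
\Phi(A,U)+\Phi(A',U')\ge\Phi(A,U')+\Phi(A',U).
\]

2) Add $b$ to a maximizer for $(A,U)$.

3) If a maximizer $B$ is nonempty, apply~\eqref{eq:exp} to $B\cup\{b\}$. This gives $|S_B\setminus S_b|\ge\frac34w(|B|+1)-w\ge\frac w2|B|$.
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof (of Theorem~\ref{thm:lb})]
\emph{The promise.} All graphs are edgeless. There are first $KN$ \emph{initial} steps, indexed by $(i,u)\in[K]\times[N]$. Then come $p$ rounds. Each has one \emph{question} step followed by $2K$ \emph{answer} steps, indexed by $(i,\sigma)\in[K]\times\{\pm1\}$.

For strings $\mathbf b=(b^1,\dots,b^K)$ in $\{\pm1\}^p$, define $G^{\mathbf b}$ as follows. One node arrives at initial step $(i,u)$ exactly when $u\notin S_{b^i}$. In round $s$, a batch of $r$ nodes arrives at the question step and at each answer step $(i,b^i_s)$. The other answer steps are empty. Each step has its own reserved identifiers. Thus
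\[
T=KN+p(2K+1)=O(w^2/\eps^2),\qquad n=KN+p(2K+1)r=O(w^3/\eps^2).
\]
Let $\cH$ consist of all sequences $G^{\mathbf b}-S$. It is hereditary. Any two of its members are joined by a shortest chain inside $\cH$, through their intersection, so the static theorem applies as claimed in Section~\ref{sec:limits}.

\emph{The statistic.} Let $G=G^{\mathbf b}-S$, and let $D_s$ be the number of nodes deleted up to and including question step $s$. All the sequences $G^{\mathbf b}$ have equally many nodes up to that step, so $D_s$ is determined by $G$. Put $\phi_s=(1-D_s/r)_+$.

Suppose $\phi_s>0$. Then no batch so far has been deleted entirely, so all $b^i_1,\dots,b^i_{s-1}$ can be read from $G$. Let $U_i$ be the set of $u$ for which step $(i,u)$ is empty. Then $S_{b^i}\subseteq U_i$ and $|U_i|\le w+r\le2r$. Let $A_{i,s}$ be the set of strings that differ from $b^i$ before position $s$. Let $A_{i,s}^\sigma$ contain in addition all strings with $\sigma$ in position $s$. Define
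\[
g_{i,s}^\sigma=\min\{w/2,\ \Phi(A_{i,s}^\sigma,U_i)-\Phi(A_{i,s},U_i)\},\qquad
h_s=\sum_{i=1}^K\big(g_{i,s}^{+1}-g_{i,s}^{-1}\big),\qquad
f(G)=\sum_{s:\,\phi_s>0}\phi_sh_s .
\]
Outside $\cH$, let $f=0$. The term $\phi_sh_s$ depends only on the input up to question step $s$, and it vanishes if that step is empty. So on $\cH$ the difference sequence equals $\phi_sh_s$ at question step $s$ and is zero at all other steps.

By Lemma~\ref{lem:phi}(2), $g_{i,s}^\sigma=w/2$ for $\sigma=b^i_s$. For the other sign, $A_{i,s}^\sigma=A_{i,s+1}$. Hence
\begin{equation}\label{eq:h}
h_s=\sum_{i=1}^Kb^i_s\Big(\frac w2-\Phi(A_{i,s+1},U_i)+\Phi(A_{i,s},U_i)\Big)_+ .
\end{equation}

\emph{Sensitivity.} Delete one more node, and mark the new quantities with primes. The difference sequence changes in $L_1$ by at most
\[
\sum_{s:\,\phi_s>0}(\phi_s-\phi'_s)|h_s|+\sum_{s:\,\phi'_s>0}|h_s-h'_s| .
\]
The first sum is at most $p\cdot\frac1r\cdot\frac{Kw}2=\frac12$. The second is zero unless the node belongs to an initial step $(i,u)$ and some $\phi'_s>0$. In that case put $\psi_s=\Phi(A_{i,s},U_i\cup\{u\})-\Phi(A_{i,s},U_i)$. By~\eqref{eq:h}, $|h_s-h'_s|\le|\psi_{s+1}-\psi_s|$. By Lemma~\ref{lem:phi}(1), $\psi_s$ is nondecreasing and lies in $[0,1]$. So the second sum is at most $1$, which proves (a).

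\emph{Accuracy forces correlation.} By Lemma~\ref{lem:phi}(3) and~\eqref{eq:h}, the increment of $f$ on $G^{\mathbf b}$ at question step $s$ is $\frac w2Z_s$, where $Z_s=\sum_ib^i_s$. Suppose an online $(\eps,\delta)$-private algorithm has error $\alpha\le w\sqrt K/32$ on $\cH$. Let $\xi_s\in\{\pm1\}$ be the sign of the increment of its output at that step, and put $X_i=\sum_s\xi_sb^i_s$.

Draw $\mathbf b$ uniformly. Since $\E Z_s^2=K$ and $\E Z_s^4\le3K^2$, H\"older's inequality gives $\E|Z_s|\ge\sqrt{K/3}$. As $p\ge2048$, Chebyshev's inequality gives $\sum_s|Z_s|\ge p\sqrt K/2$ with probability at least $0.9$.

When the output is accurate, $\xi_s$ can have the wrong sign only if $|Z_s|\le4\alpha/w$. So $\xi_sZ_s\ge|Z_s|-8\alpha/w\ge|Z_s|-\sqrt K/4$. Since $\sum_iX_i=\sum_s\xi_sZ_s$, we conclude that
\begin{equation}\label{eq:corr}
\PP\big[\max_iX_i\ge\theta\big]\ge0.8,\qquad\text{where }\theta=p/(4\sqrt K).
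\end{equation}

\emph{Privacy forbids it.} Fix $i$, and add to $G^{\mathbf b}$ the $w$ missing nodes at the initial steps $(i,u)$. Up to question step $s$, the new input does not depend on $b^i_s,\dots,b^i_p$. Since the algorithm is online, $X_i$ is then a sum of $p$ independent uniform signs. Using $K\le2/\eps$, it reaches $\theta$ with probability at most
\[
e^{-\theta^2/(2p)}=e^{-8w/K}\le e^{-4w\eps}.
\]
Apply group privacy for each $\mathbf b$, average over $\mathbf b$, and take a union bound over $i$. On the original input we get
\[
\PP\big[\max_iX_i\ge\theta\big]\le Ke^{w\eps}\big(e^{-4w\eps}+w\delta\big)\le\frac4\eps\,\big(we^{-w\eps}\big)\,e^{-2w\eps}\le\frac4{\eps^2}\Big(\frac\eps{40}\Big)^2 .
\]
This contradicts~\eqref{eq:corr}. Hence $\alpha>w\sqrt K/32\ge w/(32\sqrt\eps)$.
\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:her})]
Let $p=\lfloor(T-1)/3\rfloor$ and $b\in\{\pm1\}^p$. A node $v$ arrives first. In round $s$ a \emph{probe} node arrives, which is adjacent to $v$ exactly when $b_s=1$. Then one isolated node arrives in the first or the second of the next two steps, according to $b_s$. Let $\cH$ consist of these sequences and their truncations.

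Put $\mu=\eps'/8$. At probe step $s$, let $M$ output an independent sign $\xi_s$ with mean $\mu b_s$, or with mean $0$ if no probe arrives. Take distinct $G,G'\in\cH$ and a round in which their output laws differ. Their arrival counts differ at some step of that round, unless both are truncated within it. So there are at most $\mathrm{dist}(G,G')+1\le2\,\mathrm{dist}(G,G')$ such rounds. Each contributes privacy loss at most $\ln\frac{1+\mu}{1-\mu}\le\eps'/2$. This gives the stated privacy of $M$.

Draw $b$ uniformly, let $G$ be the full sequence, and let $E$ be the event $\sum_s\xi_sb_s\ge\mu p/2$. For a general algorithm, outputs are first rounded to signs. By Chebyshev's inequality, an algorithm within distance $0.1$ of $M$ has $\PP[E]\ge0.9-4/(\mu^2p)$ on $G$.

On $G-v$, an online algorithm has no information about $b_s$ at probe step $s$, so $\PP[E]\le4/(\mu^2p)$. Privacy with parameters $(1,0.1)$ now gives $\mu^2p\le5(1+e)$, that is, $\eps'=O(T^{-1/2})$.
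\end{proof}

\end{document}
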